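# A DIRECT PROOF OF STRONG ADMISSIBILITY FOR THE MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,I_p)$ with $p\ge3$. Eaton, Hobert, Jones and Lai showed that, for a range of exponents $b$, the improper prior $(a+\|\theta\|^2)^{-b}\,d\theta$ is *strongly admissible*: the posterior mean of each bounded function of $\theta$ is almost admissible under quadratic loss. Their proof rests on the recurrence of a Markov chain and on asymptotic expansions for three of its moments. We give a proof that needs only the completion of a square and one elementary integral. It covers the full range of exponents, and applies to every prior that gives mass $O(r^2)$ to the ball of radius $r$ about the origin.

**1. Introduction.** An improper prior often leads to a proper posterior, but the resulting Bayes rules need not be admissible. Eaton [5] proposed judging such a prior by a whole class of estimation problems at once. The prior is called strongly admissible when, for every bounded function of the parameter, the posterior mean is almost admissible under quadratic loss. He showed that a sufficient condition is the recurrence of a certain Markov chain on the parameter space. The following example shows how much work that condition can require.

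EXAMPLE 1.1. Let $X\sim N_p(\theta,I_p)$ with $p\geq 3$, and let

$$\nu_{a,b}(d\theta)=(a+\|\theta\|^2)^{-b}\,d\theta. \tag{1}$$

Eaton, Hobert, Jones and Lai ([8], Theorem 5.1) proved that $\nu_{a,b}$ is strongly admissible when $a>0$ and $b\in[p/2-1,p/2]$, and also when $a=0$ and $b\in[p/2-1,p/2)$. Their argument has three stages. A reduction theorem replaces Eaton's chain by a chain on $[0,\infty)$. A criterion in the style of Lamperti [9] then reduces recurrence to conditions on three moments of the increments. Finally, a long appendix expands these moments using Poisson mixtures of chi-square distributions. A comparison theorem from [7] extends the conclusion to bounded multiples of the prior. Shea and Jones [14] later followed the same three stages to treat certain unbounded functions when $b=p/2$.

The purpose of this paper is to prove the theorem of Example 1.1 without any of these stages. Suppose that some estimator improves on the posterior mean, and integrate the reduction in loss against a weight $h(\theta)$. If the weight were a function of the observation, the integral could not be positive, because the posterior mean minimizes posterior loss. The integral is therefore controlled by the error made in replacing $h(\theta)$ with $h(X)$. That error involves only the sampling distribution, so no property of the posterior has to be estimated.

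Several ingredients are classical. Testing admissibility against integrable weights is the method of Blyth [1] and Stein [15]. Our risk inequality is a variant of Eaton's bound in [5], where the right side is a multiple of the Dirichlet form of $\sqrt h$ for his chain. Its proof borrows the absorption step of Caccioppoli's inequality for elliptic equations. For estimating $\theta$ itself, integrals of $\|\nabla h\|^2/h$ and the critical growth rate $r^2$ go back to Brown [2] and Brown and Hwang [3]. Quadratic volume growth is also a familiar condition for recurrence, on manifolds [4] and for jump processes [12], and Roshka [13] relates volume tests to Brown's theory. Li and Komaki [10] use logarithmic cutoffs and a translation energy in a related prediction problem. Our contribution is the direct comparison of $h(\theta)$ with $h(X)$ in the present problem, together with a choice of weights that makes the comparison a few lines long.

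Section 2 fixes notation. The risk inequality is proved in Section 3, the weights are treated in Section 4, and the two are combined in Section 5. These sections use no result from the papers cited above. The Appendix, which is not needed for the proof, recovers the Markov chain results of [8].

**2. Background.**

2.1. *The prior and its posterior.* Write $X=\theta+Z$ with $Z\sim N_p(0,I_p)$, and let $P(dx|\theta)$ be the law of $X$. Any $p\ge1$ is allowed. Let $B_r=\{\theta:\|\theta\|\le r\}$. Through Section 5, the prior $\nu$ is a nonzero Borel measure on $\mathbb R^p$ with the following property.

ASSUMPTION 2.1. There is a constant $c<\infty$ such that $\nu(B_r)\le cr^2$ for all $r\ge1$.

The marginal measure $M$ of $X$ then has the positive, finite density $(2\pi)^{-p/2}\int e^{-\|x-\theta\|^2/2}\nu(d\theta)$. Bayes' formula defines a proper posterior $Q(d\theta|x)$, and the joint measure is

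$$\mu(d\theta,dx)=P(dx|\theta)\nu(d\theta)=Q(d\theta|x)M(dx). \tag{2}$$

2.2. *Strong admissibility.* For a bounded measurable $\phi:\mathbb R^p\to\mathbb R$ and an estimator $t$, put

$$\hat\phi(x)=\int\phi(\theta)\,Q(d\theta|x),\qquad r(t,\theta)=\int(t(x)-\phi(\theta))^2P(dx|\theta).$$

DEFINITION 2.1. The estimator $\hat\phi$ is *almost-$\nu$-admissible* if every $t$ with $r(t,\theta)\le r(\hat\phi,\theta)$ for all $\theta$ satisfies $r(t,\theta)=r(\hat\phi,\theta)$ for $\nu$-almost all $\theta$. The prior is *strongly admissible* if this holds for every bounded measurable $\phi$.

**3. A risk inequality.** For a positive $\nu$-integrable function $h$ on $\mathbb R^p$, define

$$J(h)=\int\frac{(h(x)-h(\theta))^2}{h(\theta)}\,d\mu=\int\frac{E\,(h(\theta+Z)-h(\theta))^2}{h(\theta)}\,\nu(d\theta).$$

PROPOSITION 3.1. *If $\phi$ and $t$ take values in $[0,1]$, then*

$$\int[r(\hat\phi,\theta)-r(t,\theta)]\,h(\theta)\,\nu(d\theta)\le J(h). \tag{3}$$

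PROOF. We may assume that $J(h)<\infty$. The Cauchy–Schwarz inequality gives $\int|h(x)-h(\theta)|\,d\mu\le(J(h)\int h\,d\nu)^{1/2}$, so both $h(\theta)$ and $h(x)$ are $\mu$-integrable. Put

$$u=t(x)-\hat\phi(x),\qquad v=\phi(\theta)-\hat\phi(x),$$

and note that $|u|,|v|\le1$. Since $v$ has posterior mean zero and $u\,h(x)$ depends only on $x$, (2) gives $\int uv\,h(x)\,d\mu=0$. The difference of the two losses is $v^2-(v-u)^2=2uv-u^2$. Hence the left side of (3) equals

$$\int\big[\,2uv\,(h(\theta)-h(x))-u^2h(\theta)\,\big]\,d\mu .$$

By completing the square in $u$, the integrand is at most $v^2(h(\theta)-h(x))^2/h(\theta)$. Since $v^2\le1$, this proves (3). $\square$

**4. A family of weights.** Let $\rho(\theta)=1+\|\theta\|$, and for $0<\varepsilon\le1$ set

$$h_\varepsilon(\theta)=\exp\{-\rho(\theta)^\varepsilon\}.$$

As $\varepsilon\downarrow0$, these functions increase pointwise to $e^{-1}$. Let $K=E\big(\|Z\|^2e^{2\|Z\|}\big)$, which is finite.

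PROPOSITION 4.1. *The function $h_\varepsilon$ is $\nu$-integrable, and $J(h_\varepsilon)\le2cK\varepsilon$.*

PROOF. Assumption 2.1 gives $\nu\{\rho\le s\}\le cs^2$ for all $s>0$. If $G$ is smooth on $(0,\infty)$ and decreases to zero, two applications of Tonelli's theorem give

$$\int G(\rho)\,d\nu=\int_0^\infty\nu\{\rho\le s\}\,|G'(s)|\,ds\le c\int_0^\infty s^2|G'(s)|\,ds=2c\int_0^\infty sG(s)\,ds. \tag{4}$$

Taking $G$ to be $f(s)=e^{-s^\varepsilon}$ shows that $h_\varepsilon=f(\rho)$ is integrable.

Next let $k(s)=-f'(s)=\varepsilon s^{\varepsilon-1}e^{-s^\varepsilon}$. On $[1,\infty)$,

$$|(\log k)'(s)|=\frac{1-\varepsilon+\varepsilon s^\varepsilon}{s}\le1,$$

so $k(s')\le e^{|s'-s|}k(s)$ for $s,s'\ge1$. Since $|\rho(\theta+z)-\rho(\theta)|\le\|z\|$, the mean value theorem yields

$$|h_\varepsilon(\theta+z)-h_\varepsilon(\theta)|\le\|z\|\,e^{\|z\|}\,k(\rho(\theta)).$$

Thus $J(h_\varepsilon)\le K\int G(\rho)\,d\nu$ with $G(s)=k(s)^2/f(s)=\varepsilon^2s^{2\varepsilon-2}e^{-s^\varepsilon}$. This $G$ decreases to zero, so (4) and the substitution $y=s^\varepsilon$ give

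$$J(h_\varepsilon)\le2cK\int_0^\infty\varepsilon^2s^{2\varepsilon-1}e^{-s^\varepsilon}\,ds=2cK\varepsilon\int_0^\infty ye^{-y}\,dy=2cK\varepsilon.\qquad\square$$

**5. Strong admissibility in the normal mean problem.** The two propositions give the main result at once.

THEOREM 5.1. *Let $X\sim N_p(\theta,I_p)$. Every prior satisfying Assumption 2.1 is strongly admissible.*

PROOF. After an affine change of scale, we may assume that $0\le\phi\le1$. Suppose that $D(\theta)=r(\hat\phi,\theta)-r(t,\theta)\ge0$ for all $\theta$. Truncating $t$ to $[0,1]$ can only increase $D$, so we may also assume that $0\le t\le1$. By Propositions 3.1 and 4.1,

$$\int D\,h_\varepsilon\,d\nu\le2cK\varepsilon .$$

Letting $\varepsilon\downarrow0$, monotone convergence gives $e^{-1}\int D\,d\nu=0$. Hence $D=0$ $\nu$-almost everywhere. $\square$

The following corollary contains Theorems 5.1 and 5.2 of [8].

COROLLARY 5.1. *Let $X\sim N_p(\theta,I_p)$ with $p\ge3$. Assume either* (A) *$a>0$ and $b\in[p/2-1,p/2]$, or* (B) *$a=0$ and $b\in[p/2-1,p/2)$. Then the prior $\nu_{a,b}$ in* (1) *is strongly admissible. So is every nonzero prior $g(\theta)\nu_{a,b}(d\theta)$ with $g$ bounded, measurable and nonnegative.*

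PROOF. In both cases $\nu_{a,b}(B_1)<\infty$. Outside $B_1$, the density is at most $\|\theta\|^{-2b}\le\|\theta\|^{2-p}$. If $\omega_p$ denotes the area of the unit sphere, then for $r\geq1$,

$$\nu_{a,b}(B_r)\le\nu_{a,b}(B_1)+\omega_p\int_1^r s\,ds\le\big(\nu_{a,b}(B_1)+\omega_p/2\big)r^2.$$

So Assumption 2.1 holds, and multiplication by a bounded $g$ preserves it. $\square$

REMARK 5.1. The estimator $\hat\phi$ is admissible in the ordinary sense as well. If $r(t,\cdot)\le r(\hat\phi,\cdot)$, then the risk of $(t+\hat\phi)/2$ is at most $r(\hat\phi,\theta)-\frac14E_\theta(t-\hat\phi)^2$. Theorem 5.1 forces $E_\theta(t-\hat\phi)^2=0$ for some $\theta$. Hence $t=\hat\phi$ Lebesgue almost everywhere, and the two risk functions coincide.

REMARK 5.2. Normality plays almost no role. Consider any model and prior with a posterior satisfying (2). Suppose that a parametric function $\rho\ge1$ satisfies $\nu\{\rho\le s\}\le cs^2$ for all $s>0$. Suppose also that some statistic $S\ge1$ satisfies $\sup_\theta E_\theta(\delta^2e^{2\delta})<\infty$, where $\delta=|S(X)-\rho(\theta)|$. Replacing $h_\varepsilon(x)$ by $f(S(x))$ and $\|Z\|$ by $\delta$ in Sections 3 and 4 proves that $\nu$ is strongly admissible.

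## APPENDIX: THE MARKOV CHAIN RESULTS

The proof in [8] also shows that Eaton's chain is recurrent, and we first derive this from Proposition 4.1. For completeness, we then give brief proofs of the two general tools of [8]. These last two proofs shorten the original arguments and claim no new idea.

Consider a model on Polish spaces for which $\nu$ and $M$ are $\sigma$-finite. Eaton's chain has transition function $R(d\theta|\eta)=\int Q(d\theta|x)P(dx|\eta)$. A set $C$ with $0<\nu(C)<\infty$ is *locally recurrent* if, from $\nu$-almost every point of $C$, the chain returns to $C$ with probability one. The chain is locally recurrent if every such set is. For bounded $w\in L_2(\nu)$, let

$$\Delta(w)=\tfrac12\iint(w(\theta)-w(\eta))^2R(d\theta|\eta)\nu(d\eta).$$

We use two results of Eaton.

(i) A set $C$ with $0<\nu(C)<\infty$ is locally recurrent if and only if the infimum of $\Delta(w)$ over bounded $w\in L_2(\nu)$ with $w\ge I_C$ is zero [5].

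(ii) The chain is locally recurrent if some sequence of locally recurrent sets increases to the whole parameter space ([6], Theorem 3.1).

By (2), $R(d\theta|\eta)\nu(d\eta)=\int Q(d\theta|x)Q(d\eta|x)M(dx)$. So $\Delta(w)$ is the $M$-integral of the posterior variance of $w$, as in the theory of the Gibbs sampler [11]. Equivalently,

$$\Delta(w)=\min_q\int(w(\theta)-q(x))^2\,d\mu, \tag{5}$$

where $q$ ranges over measurable functions of $x$.

PROPOSITION A.1. *In the setting of Theorem 5.1, Eaton's chain is locally recurrent.*

PROOF. Fix $n$ with $\nu(B_n)>0$, and let $w=(e^{1+n}h_\varepsilon)^{1/2}$. Then $w$ is bounded, $w\in L_2(\nu)$ and $w\ge I_{B_n}$. Take $q=w$ in (5) and use $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/\alpha$. This gives $\Delta(w)\le e^{1+n}J(h_\varepsilon)$, which tends to zero with $\varepsilon$. Now apply (i) and (ii). $\square$

PROPOSITION A.2 ([8], Theorem 3.4). *Let $\tau$ be a measurable map from the parameter space to $[0,\infty)$ such that $\tilde\nu=\nu\circ\tau^{-1}$ is $\sigma$-finite. Let $\pi(d\theta|\beta)$ be the conditional distribution of $\theta$ given $\tau(\theta)=\beta$ under $\nu$, and put $\tilde P(dx|\beta)=\int P(dx|\theta)\pi(d\theta|\beta)$. If the chain of $(\tilde P,\tilde\nu)$ is locally recurrent, then so is the chain of $(P,\nu)$.*

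PROOF. The joint measure of $(\tilde P,\tilde\nu)$ is the image of $\mu$ under $(\theta,x)\mapsto(\tau(\theta),x)$. By (5), its Dirichlet form satisfies $\tilde\Delta(w)=\Delta(w\circ\tau)$. Hence, by (i), $\tau^{-1}(A)$ is locally recurrent whenever $0<\tilde\nu(A)<\infty$. Let such sets $A$ increase to $[0,\infty)$ and apply (ii). $\square$

PROPOSITION A.3 ([8], Theorem 4.5). *Let $T$ be a transition function on $[0,\infty)$ with finite third moments, and put $m_j(x)=\int(x'-x)^jT(dx'|x)$. Assume that $\sup_{x\le n}T([0,n]|x)<1$ for every positive integer $n$. Assume also that, as $x\to\infty$, $m_2(x)$ is eventually positive and*

$$m_1(x)\le\frac{m_2(x)}{2x}\Big[1+o\Big(\frac1{\log x}\Big)\Big],\qquad\frac{m_3(x)}{m_2(x)}=o\Big(\frac x{\log x}\Big).$$

*Then, for some $N$, the chain visits $[0,N)$ at a positive time with probability one from every starting point.*

PROOF. Put $y=x+e$, $L=\log y$ and $V(x)=\log L$. Then $V'=1/(yL)=\int_0^\infty y^{-1-\alpha}\,d\alpha$. It follows that $V^{(4)}<0$, $V''/V'=-(1+1/L)/y$ and $V'''/V'=O(y^{-2})$. By Taylor's theorem,

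$$\int V(x')\,T(dx'|x)-V(x)\le V'm_1+\tfrac12V''m_2+\tfrac16V'''m_3\le\frac{V'm_2}{2xL}\,(-1+o(1)).$$

The right side is negative for all $x\ge N$, if $N$ is large. Start the chain at $x\ge N$ and stop it on entering $[0,N)$. Along the stopped chain, $V$ is a nonnegative supermartingale, so it is almost surely bounded. Thus almost every path that avoids $[0,N)$ is bounded. By the first hypothesis, bounded paths have probability zero. For $x<N$, condition on the first step. $\square$
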